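# A Short Proof of the Central Limit Theorem for Linear Spectral Statistics of Normalized Separable Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the matrix $(np)^{-1/2}A^{1/2}(XBX^\top-(\operatorname{tr}B)I)A^{1/2}$ when $p\to\infty$ and $p/n\to0$. Yu, Xie and Zhou established a central limit theorem for its linear spectral statistics, with explicit centering and covariance. We give a short, self-contained proof. For Gaussian entries, one integration by parts identity yields the mean, the variance and asymptotic normality together. For general entries, one Taylor expansion shows that the characteristic function changes by an explicit factor. No truncation, martingale decomposition or iterated expansion is needed, and the bound on the extreme eigenvalues comes out as a by-product. The proof uses only four moments. It also removes the assumption that $A$ is diagonal or that the fourth moment equals three.

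**Keywords:** random matrix theory, separable covariance, linear spectral statistics, Gaussian integration by parts, Lindeberg method.

## 1 Introduction

Many tests on large covariance matrices are based on sums of a function over the sample eigenvalues. For a symmetric $p\times p$ matrix $S$ with empirical spectral distribution (ESD) $F^S$, such a linear spectral statistic (LSS) is
$$\operatorname{tr}f(S)=p\int f(x)\,dF^S(x).$$
When both the rows and the columns of the data are correlated, a standard model is the separable sample covariance matrix $n^{-1}A^{1/2}XBX^\top A^{1/2}$.

For comparable $p$ and $n$, the central limit theorem (CLT) for LSS with $B=I$ is due to Bai & Silverstein (2004); see also Najim & Yao (2016). Bai et al. (2019) and Li et al. (2021) treat separable matrices under moment matching or diagonality assumptions. Ren et al. (2026) remove these assumptions by linearization, and Hazarika & Paul (2026) consider sums of separable components.

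When $p/n\to0$, the matrix must be centered and rescaled. Its limiting ESD was found by Bai & Yin (1988) for identity $A$ and $B$, and by Wang & Paul (2014) in general. Chen & Pan (2015) prove the CLT in the identity case. Qiu et al. (2021) allow a general $B$ when, in our notation, $A=I$, $p^2=O(n)$ and the entries have more than six moments. Ding & Wang (2023) and Yin (2024) study other normalizations with a single population matrix.

The closest work is Yu, Xie & Zhou (2021), cited below as YXZ. Their Theorem 2.7 allows both $A$ and $B$, and any rate in $p/n\to0$. Their proof truncates the entries, bounds the norm using Chen & Pan (2012), applies a martingale CLT, and finds the mean by nested infinite expansions. It then treats the contour near the real axis and adapts a comparison argument from Bai et al. (2019). We know of no other method that gives the theorem in this generality. Our numbering and comparisons refer to the 2021 preprint; we have not examined the proofs in the related journal article, Yu et al. (2023).

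This paper makes three contributions. First, it replaces the separate analyses of the random and non-random parts by one Gaussian calculation, in which a suitable test matrix accounts for all powers of $\sqrt{p/n}$ at once. Second, it passes to general entries by a single comparison lemma, which also controls the norm. Third, it obtains the CLT for arbitrary $A$ and arbitrary finite fourth moment, a case left open in Section 6 of YXZ.

The tools are known ones.

- Deriving a CLT from an integration by parts identity with an exponential weight goes back to Johansson (1998). Lytova & Pastur (2009) combine a differential equation for the characteristic function with interpolation to the Gaussian case.
- Integration by parts and the Poincaré inequality were applied to separable Gaussian matrices by Hachem et al. (2008). Our test matrix is a version of their device.
- Interpolation through mixtures of laws, a continuous form of Lindeberg's method, is taken from Knowles & Yin (2017).
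- Excluding outliers with a smooth test function is an idea of Haagerup & Thorbjørnsen (2005).
- Najim & Yao (2016) use the Helffer–Sjöstrand formula and Gaussian approximations that depend on $p$. Our fourth-moment terms have the same form as those of Ren et al. (2026).

What is specific to this paper is their combination, and the observation that for $p/n\to0$ elementary norm estimates dispose of every term in the comparison except one.

Section 2 states the results and Section 3 discusses them. The proofs are in Sections A to E.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. For a $p\times p$ matrix, $\langle M\rangle=p^{-1}\operatorname{tr}M$. The coordinate vectors are $e_k$, and $\mathrm i=\sqrt{-1}$. Constants $C$ do not depend on $p$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm.

## 2 Main results

### 2.1 Model setup

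Put $\beta=(np)^{-1/2}$ and $\gamma=\sqrt{p/n}=p\beta$. For a symmetric $n\times n$ matrix $\Gamma$, let
$$W_\Gamma=\beta\big(X\Gamma X^\top-(\operatorname{tr}\Gamma)I\big),\qquad S_\Gamma=A^{1/2}W_\Gamma A^{1/2}.$$
The matrix of interest is $S=S_B$. With $\nu_m=\mathbb Ex_{11}^m$, define
$$\theta=\frac1n\operatorname{tr}B^2,\qquad \kappa=\frac{\nu_4-3}{n}\sum_{j=1}^nB_{jj}^2 .$$

**Condition 2.1.**

1. The entries of the $p\times n$ matrix $X$ are real and i.i.d. with a fixed law, and $\nu_1=0$, $\nu_2=1$, $\nu_4<\infty$.
2. $p\to\infty$ and $p/n\to0$.
3. $A$ and $B$ are deterministic, real, nonzero and non-negative definite, with uniformly bounded eigenvalues $a_1\ge\dots\ge a_p$ and $b_1\ge\dots\ge b_n$.
4. The ESDs of $A$ and $B$ converge weakly, and $\kappa$ converges.

This is weaker than the hypothesis of YXZ, which includes a moment of order $4+\delta_0$. The convergence of $\kappa$ is implicit there, since otherwise the limit defining their covariance does not exist.

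Let $c=\limsup a_1b_1$ and $J=[-2c,2c]$. Let $\mathcal M$ be the class of functions analytic in a neighborhood of $J$. For $f\in\mathcal M$, write
$$\mathcal I_f[\psi]=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}f(z)\psi(z)\,dz,$$
where $\mathcal C$ is a counterclockwise rectangle around $J$, on and inside which $f$ is analytic. We fix $\delta>0$ so small that $\mathcal C$ lies in
$$\mathcal D=\{z:\operatorname{dist}(z,J)>\delta\}.$$

### 2.2 Preliminary results

For $z\in\mathbb C^+$, let $s_p(z)$ be the solution in $\mathbb C^+$ of the equation of Wang & Paul (2014),
$$s=-\langle A(z+\theta sA)^{-1}\rangle, \tag{2.1}$$
and set $s_p(\bar z)=\overline{s_p(z)}$. Define
$$Q_u=-(z+uA)^{-1},\qquad Q=Q_{\theta s_p},\qquad P=AQ,\qquad h(s)=\frac1n\sum_{j=1}^n\frac{b_j^2s}{1+\gamma b_js}.$$
Let $F_p$ be the distribution with Stieltjes transform $m_p=\langle Q\rangle$. The next two lemmas need only Condition 2.1(1)–(3).

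**Lemma 2.2.** *Equation (2.1) has a unique solution in $\mathbb C^+$. There are constants $\rho<1$ and $r>0$ such that the following hold for large $p$, uniformly on $\mathcal D$.*

*(a) The function $s_p$ extends analytically to $\mathcal D$, with $\|Q\|\le C$ and $\theta\langle PP^*\rangle\le\rho$.*

*(b) Let $e=e_p(z)$ be analytic and uniformly bounded. The equation*
$$u=h(\langle AQ_u\rangle)+e/p \tag{2.2}$$
*has exactly one solution $u_e$ with $|u_e-\theta s_p|\le r$. It is analytic in $z$, and*
$$u_e=\theta s_p+o(1),\qquad p(u_e-u_0)=\frac{e}{1-\theta\langle P^2\rangle}+o(1).$$

Here $u_0$ is the solution for $e=0$. By (a), $F_p$ is supported inside $\mathcal C$, so $\int f\,dF_p=\mathcal I_f[m_p]$.

**Lemma 2.3** (Bound on $\|S\|$). *For every $\varepsilon>0$, $\mathbb P(\|S\|>2c+\varepsilon)\to0$.*

Thus $\operatorname{tr}f(S)$ is defined with probability tending to one. On the remaining event it may be given any value.

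### 2.3 Special case with diagonal $A$

We recall the mean correction and the covariance function of YXZ. Put $\epsilon_k=(z+a_k\theta s_p)^{-1}$ and
$$\mathcal A_p=\kappa+\theta+\frac{\theta^2\langle P^2\rangle}{1-\theta\langle P^2\rangle},\qquad D_p(x)=\frac1p\sum_k\frac{a_k\epsilon_k}{1-xa_k\epsilon_k}.$$
Let $\mathcal Y_p$ be the solution of size $o(1)$ of
$$x=\theta\Big(\frac{\mathcal A_p}{p^2}\sum_ka_k^3\epsilon_k^3+s_p\Big)+\frac1n\sum_j\frac{b_j^2D_p(x)}{1-\gamma b_jD_p(x)}. \tag{2.3}$$
The mean correction is
$$\mathcal X_p=-\frac{\mathcal A_p}{p^2}\sum_ka_k^2\epsilon_k^3-\frac{\mathcal Y_p}p\sum_k\frac{a_k\epsilon_k^2}{1-\mathcal Y_pa_k\epsilon_k}. \tag{2.4}$$
With $t_k=\theta p^{-1}\sum_{l\le k}a_l^2\epsilon_l(z)\epsilon_l(w)$, the covariance function is
$$\Lambda(z,w)=\partial_z\partial_w\lim_{p\to\infty}\frac1p\sum_ka_k^2\epsilon_k(z)\epsilon_k(w)\Big(\frac{2\theta t_{k-1}}{1-t_{k-1}}+\kappa+2\theta\Big). \tag{2.5}$$

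We have written these formulas as they are derived in Sections C.4, D.2 and E.1 of YXZ. In the statement of their Theorem 2.4, the term of (2.3) containing $\mathcal A_p$ has the opposite sign. That sign is a misprint: for Gaussian entries and identity $A$ and $B$, it would displace the centering of $\operatorname{tr}S^4$ by $-2+o(1)$.

**Theorem 2.4** (Stieltjes transform; YXZ, Theorem 2.4). *Assume Condition 2.1 and let $A$ be diagonal. On any compact horizontal segment in $\mathbb C^+$, the process*
$$M_p(z)=\operatorname{tr}(S-z)^{-1}-p\,m_p(z)-p\,\mathcal X_p(z)$$
*converges weakly to a centered Gaussian process $M$ with $\mathbb EM(z)M(w)=\Lambda(z,w)$ and $\mathbb EM(z)\overline{M(w)}=\Lambda(z,\bar w)$.*

### 2.4 For general $A$

Define
$$G_p(f)=p\int f\,d(F^S-F_p)+\frac p{2\pi\mathrm i}\oint_{\mathcal C}f(z)\mathcal X_p(z)\,dz=\operatorname{tr}f(S)-p\,\mathcal I_f[m_p+\mathcal X_p].$$
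The main theorem is the following.

**Theorem 2.5** (Linear spectral statistics; YXZ, Theorem 2.7). *Assume Condition 2.1, and suppose that $A$ is diagonal or $\nu_4=3$. For $f_1,\dots,f_l\in\mathcal M$, the vector $(G_p(f_1),\dots,G_p(f_l))$ converges weakly to a centered Gaussian vector $(Y(f_1),\dots,Y(f_l))$ with*
$$\mathbb E\,Y(f_j)Y(f_k)=-\frac1{4\pi^2}\oint\oint f_j(z)f_k(w)\Lambda(z,w)\,dz\,dw,$$
*where both contours run counterclockwise around $J$.*

We deduce it from a more general statement. With primes denoting derivatives in $z$, let
$$\mathcal N_p(z)=\operatorname{tr}Q_{u_0}+\frac{\theta\langle PP'\rangle}{1-\theta\langle P^2\rangle}+\frac\kappa p\sum_kP_{kk}P'_{kk},$$
$$\mathcal K_p(z,w)=-2\log\big(1-\theta\langle P(z)P(w)\rangle\big)+\frac\kappa p\sum_kP_{kk}(z)P_{kk}(w),$$
$$\sigma_p^2(f)=-\frac1{4\pi^2}\oint_{\mathcal C}\oint_{\mathcal C}f(z)f(w)\,\partial_z\partial_w\mathcal K_p(z,w)\,dz\,dw.$$
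Lemma 2.2 and the Cauchy–Schwarz inequality give $|\theta\langle P(z)P(w)\rangle|\le\rho$. Hence $\mathcal K_p$ is analytic and uniformly bounded on $\mathcal D^2$.

**Theorem 2.6** (Arbitrary $A$ and $\nu_4$). *Assume Condition 2.1(1)–(3). If $f\in\mathcal M$ is real on the real axis, then for every real $t$,*
$$\mathbb E\exp\big\{\mathrm it\big(\operatorname{tr}f(S)-\mathcal I_f[\mathcal N_p]\big)\big\}-\exp\{-t^2\sigma_p^2(f)/2\}\to0.$$

## 3 Conclusions and discussions

When $p/n\to0$, the law of the entries affects the LSS only through the variance $(2\theta+\kappa)/p$ of the diagonal entries of $W_B$. Lemma D.1 makes this precise. It also explains the two cases of Theorem 2.5: in each of them, the terms containing $\kappa$ depend on $A$ only through its eigenvalues.

In general the eigenvectors of $A$ enter as well. For $f(x)=x$, Theorem 2.6 gives the variance $2\theta\langle A^2\rangle+\kappa p^{-1}\sum_kA_{kk}^2$, which is exactly $\operatorname{Var}(\operatorname{tr}S)$. This need not converge, which is why that theorem is stated as an approximation.

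Lemma 2.3 holds in probability, and the CLT needs no more. We do not address the almost sure bound stated in YXZ or their testing applications.

## 4 Supplementary material

Sections A to E contain all the proofs.

## A Outline of the proof

Section B is deterministic. Section C proves Theorem 2.6 for Gaussian entries and compactly supported test functions. Section D passes to general entries. Section E removes the support restriction and deduces the remaining statements.

Besides basic complex analysis and probability, we use three standard facts about a matrix $X$ with i.i.d. $N(0,1)$ entries. In the first two, $\phi$ is smooth, and $\phi$ and $\nabla\phi$ have polynomial growth.

- **Integration by parts:** $\mathbb E[x_{kj}\phi(X)]=\mathbb E[\partial\phi/\partial x_{kj}]$.
- **Poincaré inequality:** $\operatorname{Var}\phi(X)\le\mathbb E\|\nabla\phi(X)\|_F^2$.
- **Singular values** (Davidson & Szarek 2001, Theorem II.13): for $p\le n$ and $t>0$, with probability at least $1-2e^{-t^2/2}$, all $p$ singular values of $X$ are within $\sqrt p+t$ of $\sqrt n$.

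No result of YXZ and no earlier limit theorem for random matrices is used.

## B Deterministic preparations

### B.1 Proof of Lemma 2.2

Let $\eta=\Im z>0$. The right side of (2.1) is a holomorphic self-map of $\mathbb C^+$ bounded by $a_1/\eta$, and its second iterate has relatively compact range in $\mathbb C^+$. By the Schwarz–Pick lemma it has a unique fixed point. This point is the limit of the iterates, so it is analytic in $z$. The argument follows Helton et al. (2007).

(a) Put $c_p=\sqrt\theta\,a_1\le a_1b_1$ and $q=\theta\langle PP^*\rangle$. The imaginary part of (2.1) is
$$(1-q)\Im s_p=\eta\langle AQQ^*\rangle\ge\frac{\eta q}{\theta a_1}.$$
Hence $q<1$, and $|s_p|=|\langle P\rangle|\le\theta^{-1/2}$. Inserting this bound in the display gives $q\le c_p/(c_p+\eta)$. Also $\|Q\|\le1/\eta$.

Next let $|z|>2c_p$. For $|s|\le\theta^{-1/2}$ we have $\|(z+\theta sA)^{-1}\|\le(|z|-c_p)^{-1}$. So the right side of (2.1) maps this disc into itself, with derivative at most $c_p^2/(|z|-c_p)^2<1$ in modulus. Its fixed point continues $s_p$ analytically, and $q\le c_p^2/(|z|-c_p)^2$. Every $z\in\mathcal D$ has $|\Im z|\ge\delta/2$ or $|z|\ge2c+\delta/2$, so (a) follows.

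(b) On bounded sets, $h(s)=\theta s+O(\gamma)$ and $h'(s)=\theta+O(\gamma)$. Let $H(u)=h(\langle AQ_u\rangle)$. Since $\partial_uQ_u=AQ_u^2$, for $u$ near $\theta s_p$ we have
$$H(\theta s_p)=\theta s_p+O(\gamma),\qquad \partial_uH(u)=\theta\langle P^2\rangle+O(\gamma+|u-\theta s_p|).$$
For small $r$ and large $p$, the map $H+e/p$ therefore has Lipschitz constant at most $(1+\rho)/2$ on the disc $|u-\theta s_p|\le r$, and it moves the center by $o(1)$. It has a unique fixed point $u_e=\theta s_p+o(1)$, analytic in $z$. Subtracting the equations for $u_e$ and $u_0$ gives
$$u_e-u_0=(\theta\langle P^2\rangle+o(1))(u_e-u_0)+e/p.\qquad\square$$

For later use, differentiating $P$ and $s_p=\langle P\rangle$ gives
$$P'=(I+\theta s_p'A)PQ=PQ+\theta s_p'P^2,\qquad s_p'=\frac{\langle PQ\rangle}{1-\theta\langle P^2\rangle}. \tag{B.1}$$

### B.2 The mean correction and the covariance function

**Lemma B.1.** *Under the assumptions of Theorem 2.5, $\mathcal X_p$ is analytic on $\mathcal D$ for large $p$ and vanishes at infinity. Moreover, locally uniformly,*
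$$p(m_p+\mathcal X_p)=\mathcal N_p+o(1),\qquad \partial_z\partial_w\mathcal K_p\to\Lambda.$$

*Proof.* If $A$ is diagonal or $\kappa=0$, the last terms of $\mathcal N_p$ and $\mathcal K_p$ equal $\kappa\langle PP'\rangle$ and $\kappa\langle P(z)P(w)\rangle$. In particular, $\mathcal N_p=\operatorname{tr}Q_{u_0}+\mathcal A_p\langle PP'\rangle$.

Substitute $u=\theta s_p-x$. Then $\epsilon_k/(1-xa_k\epsilon_k)=(z+ua_k)^{-1}$, so $D_p(x)=-\langle AQ_u\rangle$. Equation (2.3) becomes (2.2) with $e=\theta\mathcal A_p\langle P^3\rangle$. Thus $\mathcal Y_p=\theta s_p-u_e$, and (2.4) reads
$$p(m_p+\mathcal X_p)=\operatorname{tr}Q_{u_e}+\mathcal A_p\langle P^2Q\rangle.$$
This proves the first assertion. By Lemma 2.2(b) and (B.1), the right side equals
$$\operatorname{tr}Q_{u_0}+s_p'e+\mathcal A_p\langle P^2Q\rangle+o(1)=\operatorname{tr}Q_{u_0}+\mathcal A_p\langle PP'\rangle+o(1).$$

Since $|t_k|\le\rho$ and $t_k-t_{k-1}=O(1/p)$, the expression under the limit in (2.5) is
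$$2\sum_k\frac{t_k-t_{k-1}}{1-t_{k-1}}+\kappa\langle P(z)P(w)\rangle=\mathcal K_p(z,w)+O(1/p).$$
It remains to see that $\mathcal K_p$ converges. For large $\Im z$, all subsequential limits of $s_p(z)$ solve the limiting form of (2.1). Its right side is then a strict contraction of the closed upper half-plane, so $s_p(z)$ converges. Hence $\mathcal K_p$ converges when $\Im z$ and $\Im w$ are large. By Vitali's theorem it converges, with its derivatives, locally uniformly on $\mathcal D^2$. $\square$

### B.3 Compactly supported test functions

Let $\mathcal M_0$ consist of the real functions in $C_c^\infty(\mathbb R)$ that are analytic near $J$. For $f\in\mathcal M_0$, take smooth cutoffs $\chi_1$ and $\chi_2$, equal to one near $J$ and near $0$ respectively, such that $f$ continues analytically near $\operatorname{supp}\chi_1\times\operatorname{supp}\chi_2$. Set
$$\tilde f(x+\mathrm iy)=\chi_2(y)\Big[\chi_1(x)f(x+\mathrm iy)+(1-\chi_1(x))\sum_{m=0}^5f^{(m)}(x)\frac{(\mathrm iy)^m}{m!}\Big].$$
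The measure $\mu_f=\pi^{-1}\bar\partial\tilde f\,dx\,dy$ has density $O(|y|^5)$ and compact support disjoint from $J$. Take $\delta$ so small that this support lies in $\mathcal D$. The Cauchy–Pompeiu formula and Stokes' theorem give
$$f(x)=\int\frac{\mu_f(dz)}{x-z}\quad(x\in\mathbb R),\qquad \int\psi\,d\mu_f=\mathcal I_f[\psi]\quad(\psi\text{ analytic on }\mathcal D). \tag{B.2}$$
The first identity is the Helffer–Sjöstrand formula.

## C The Gaussian case

In this section the entries are $N(0,1)$, so $\kappa=0$. We prove Theorem 2.6 for $f\in\mathcal M_0$.

Write $R=R(z)=(S-z)^{-1}$. All estimates are uniform for $t$ in a bounded interval and for $z,w$ in any fixed compact subset of $\mathcal D$ with $|\Im z|,|\Im w|\ge1/p$. The excluded strip is negligible in integrals against $\mu_f$ or $\mu_{f'}$, because
$$\int_{|\Im z|<1/p}p\,|\Im z|^{-1}\,|\mu_f|(dz)=O(p^{-4}),$$
and likewise for $f'$.

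The letter $\Gamma$ denotes a bounded, deterministic, possibly complex function of $B$. Put
$$T_\Gamma=\frac1nA^{1/2}X\Gamma X^\top A^{1/2}=\frac{\operatorname{tr}\Gamma}nA+\gamma S_\Gamma,\qquad T=T_{B^2}=\theta A+\gamma S_{B^2},$$
and let $\hat u=\langle TR\rangle$ and $\bar s=\mathbb E\langle AR\rangle$.

### C.1 Norm and variance bounds

By the singular value bound, for every $x>0$,
$$\mathbb P\big(\|W_I\|>2(1+x)+\gamma(1+x)^2\big)\le2e^{-px^2/2}.$$
If $\Gamma\ge0$ has eigenvalues $g_j$, then $W_\Gamma$ has the law of $\beta\sum_jg_j(x_jx_j^\top-I)$, where the $x_j$ are the columns of $X$. Let $\psi$ be convex and nondecreasing. Then $\mathbb E\psi(\|W_\Gamma\|)$ is convex in each $g_j$, and by Jensen's inequality it is smallest at $g_j=0$. It is therefore nondecreasing in $g_j\ge0$. This gives the usual contraction principle
$$\mathbb E\psi(\|W_\Gamma\|)\le\mathbb E\psi(\|\Gamma\|\,\|W_I\|).$$

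Take $\Gamma=B$ and $\psi(x)=(a_1x-2c-\delta/4)_+$. By Markov's inequality, the event $\Omega=\{\|S\|\le2c+\delta/2\}$ fails with probability exponentially small in $p$. We have $\|R\|\le2/\delta$ on $\Omega$, and $\|R\|\le p$ always. Using also $\psi(x)=x^m$, we see that
$$\|R\|,\quad\|S_{B^2}\|,\quad\|T_\Gamma\|,\quad n^{-1/2}\|X\|$$
have bounded moments of every order.

Let $\Pi$ be a product of a fixed number of factors, each a resolvent, $S_{B^2}$, a matrix $T_\Gamma$ or a bounded deterministic matrix. For fixed $N$, the gradient of $\operatorname{tr}(NS_\Gamma)$ in $X$ has Frobenius norm at most $C\beta\|X\|\|N\|_F$. The product rule and the Poincaré and Hölder inequalities therefore give, for deterministic $M$,
$$\operatorname{Var}\operatorname{tr}(M\Pi)\le C\|M\|_F^2/p. \tag{C.1}$$
In particular, $\operatorname{tr}\Pi$ has bounded variance.

### C.2 Integration by parts

Let $\alpha_k=A^{1/2}e_k$, $v_j=A^{1/2}XBe_j$ and $\tilde v_j=A^{1/2}X\Gamma e_j$. Write $\partial_{kj}=\partial/\partial x_{kj}$, so that $\partial_{kj}S=\beta(\alpha_kv_j^\top+v_j\alpha_k^\top)$. For a matrix function $N$ of $X$, integration by parts in the left factor $X$ of $S_\Gamma$ gives
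$$\mathbb E[S_\Gamma N]=\beta\sum_{k,j}\mathbb E[\alpha_k\tilde v_j^\top\partial_{kj}N]. \tag{C.2}$$
Here the derivative of the right factor $X^\top$ has cancelled the centering. Since $\sum_k\alpha_k\alpha_k^\top=A$ and $\sum_jv_j\tilde v_j^\top=nT_{B\Gamma}$, every matrix $H$ satisfies
$$\begin{aligned}\beta\sum_{k,j}\alpha_k\tilde v_j^\top H\,\partial_{kj}S&=\langle HT_{B\Gamma}\rangle A+p^{-1}AH^\top T_{B\Gamma},\\ \beta\sum_{k,j}\alpha_k\tilde v_j^\top\operatorname{tr}(H\,\partial_{kj}S)&=p^{-1}A(H+H^\top)T_{B\Gamma}.\end{aligned} \tag{C.3}$$

The number $\mathcal I_f[\mathcal N_p]$ is real, by conjugation symmetry. Put
$$\Phi=\exp\{\mathrm it(\operatorname{tr}f(S)-\mathcal I_f[\mathcal N_p])\},\qquad\Psi=R-2\mathrm itf'(S).$$
We have $\partial R=-R(\partial S)R$ and $\partial\Phi=\mathrm it\,\Phi\operatorname{tr}(f'(S)\partial S)$. Taking $N=\Phi R$ gives the basic identity
$$\mathbb E\,\Phi\big[S_\Gamma R+\langle T_{B\Gamma}R\rangle AR\big]=-p^{-1}\,\mathbb E\,\Phi\,A\Psi T_{B\Gamma}R. \tag{C.4}$$
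For $\Gamma=B$, the bracket equals $I+(z+\hat uA)R$.

### C.3 One and two resolvents

By (C.1), $\hat u=\theta\bar s+o_{L^2}(1)$. So (C.4) with $t=0$ and $\Gamma=B$ gives $(z+\theta\bar sA)\mathbb ER=-I+o(1)$. Multiplying by $Q$,
$$\mathbb ER-Q=\theta(\bar s-s_p)P\,\mathbb ER+o(1).$$
Apply $\langle A\,\cdot\,\rangle$. Since $\theta|\langle AP\,\mathbb ER\rangle|\le C|\Im z|^{-2}$, we get $\bar s-s_p\to0$ when $|\Im z|$ is large.

The functions $\mathbb E[1_\Omega\langle AR\rangle]-s_p$ are analytic and uniformly bounded on the connected set $\mathcal D$, and they differ from $\bar s-s_p$ by $o(1)$. By Vitali's theorem they tend to zero locally uniformly. Hence
$$\mathbb ER=Q+o(1),\qquad\hat u=\theta s_p+o_{L^2}(1). \tag{C.5}$$

Now take $N=R(w)AR(z)$, for which $\partial N=-R(w)(\partial S)N-N(\partial S)R(z)$. By (C.2) and (C.3) with $\Gamma=B$,
$$\mathbb E[AR(z)+wN]=\mathbb E[SN]=-\mathbb E[\hat u(w)AN+\langle NT\rangle AR(z)]+O(1/p).$$
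By (C.1) and (C.5), this says that
$$\mathbb EN=(1+\theta\,\mathbb E\langle AN\rangle)\,Q(w)P(z)+o(1).$$
Applying $\langle A\,\cdot\,\rangle$ determines the scalar factor, and we obtain
$$\mathbb E[R(w)AR(z)]=\frac{Q(z)P(w)}{1-\theta\langle P(z)P(w)\rangle}+o(1). \tag{C.6}$$

### C.4 Mean, variance and normality

**Step 1: eliminating $B$.** Choose the test matrix
$$\Gamma=B^2(I+\gamma\bar sB)^{-1}.$$
It is bounded because $\gamma\bar s\to0$. It satisfies $\Gamma+\gamma\bar sB\Gamma=B^2$ and $\bar s\,n^{-1}\operatorname{tr}\Gamma=h(\bar s)$. The trace of (C.4) at $t=0$, multiplied by $\gamma$, is
$$\mathbb E\operatorname{tr}(T_\Gamma R)-p\,h(\bar s)+\gamma\,\mathbb E[\operatorname{tr}(T_{B\Gamma}R)\langle AR\rangle]=O(\gamma).$$
By (C.1), we may replace $\langle AR\rangle$ by $\bar s$ within the same error. The first and third terms then add up to $p\,\mathbb E\hat u$. Thus $p(\mathbb E\hat u-h(\bar s))=O(\gamma)$.

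Let $Z=\operatorname{tr}A(R-Q_{u_0})$. Since $u_0=h(\langle AQ_{u_0}\rangle)$ and $h'=\theta+O(\gamma)$, we get
$$p(\mathbb E\hat u-u_0)=\theta\,\mathbb EZ+O\big(\gamma(1+|\mathbb EZ|)\big).$$
Also $p\hat u=\theta\operatorname{tr}(AR)+\gamma\operatorname{tr}(S_{B^2}R)$, and the last trace has bounded variance. Therefore
$$p(\hat u-u_0)=\theta Z+O_{L^2}\big(\gamma(1+|\mathbb EZ|)\big),\qquad\|Z\|_{L^2}\le C+|\mathbb EZ|. \tag{C.7}$$

**Step 2: solving for the trace.** Let $M$ be bounded and deterministic. Multiply (C.4) with $\Gamma=B$ on the left by $-MQ_{u_0}$ and take the trace:
$$\mathbb E\,\Phi\big[\operatorname{tr}M(R-Q_{u_0})-p(\hat u-u_0)\langle MQ_{u_0}AR\rangle\big]=\mathbb E\,\Phi\langle MQ_{u_0}A\Psi TR\rangle.$$
Using $Q_{u_0}=Q+o(1)$, (C.1), (C.5) and (C.7), we obtain
$$\mathbb E\,\Phi\big[\operatorname{tr}M(R-Q_{u_0})-\theta\langle MPQ\rangle Z\big]=\theta\,\mathbb E\,\Phi\langle MP\Psi AR\rangle+o(1+|\mathbb EZ|). \tag{C.8}$$
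For $t=0$ and $M=A$, this reads $(1-\theta\langle P^2\rangle)\mathbb EZ=O(1)+o(|\mathbb EZ|)$. Hence $\mathbb EZ=O(1)$, and the error in (C.8) is $o(1)$.

Now take $M=I+\theta s_p'A$. By (B.1), $MPQ=P'$. The terms in $Z$ cancel, and the left side of (C.8) is $\mathbb E\,\Phi\operatorname{tr}(R-Q_{u_0})$. For the right side, (C.1) and (C.6) give
$$\theta\langle MP(z)R(w)AR(z)\rangle=\ell(z,w)+o_{L^2}(1),$$
where
$$\ell(z,w)=\frac{\theta\langle P'(z)P(w)\rangle}{1-\theta\langle P(z)P(w)\rangle}=\tfrac12\partial_z\mathcal K_p(z,w).$$
By (B.2), $f'(S)=\int R(w)\,\mu_{f'}(dw)$. So the right side of (C.8) is
$$\big\{\ell(z,z)-2\mathrm it\,\mathcal I_{f'}[\ell(z,\cdot)]\big\}\,\mathbb E\Phi+o(1).$$
Since $\mathcal N_p=\operatorname{tr}Q_{u_0}+\ell(z,z)$ and $\mathcal I_{f'}[\psi]=-\mathcal I_f[\psi']$, we conclude that
$$\mathbb E\,\Phi\,[\operatorname{tr}R(z)-\mathcal N_p(z)]=\mathrm it\,\mathcal I_f[\partial_z\partial_w\mathcal K_p(z,\cdot)]\,\mathbb E\Phi+o(1).$$

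**Step 3: the characteristic function.** Integrate the last identity against $\mathrm i\,\mu_f(dz)$. By (B.2),
$$\frac d{dt}\mathbb E\Phi=-t\sigma_p^2(f)\,\mathbb E\Phi+o(1).$$
As $\sigma_p^2(f)$ is bounded and $\Phi=1$ at $t=0$, it follows that $\mathbb E\Phi=\exp\{-t^2\sigma_p^2(f)/2\}+o(1)$. $\square$

## D Comparison with the Gaussian case

Let $\pi_1$ be the law of $x_{11}$ and $\pi_0=N(0,1)$. For $\tau\in[0,1]$, let $\mathbb E_\tau$ denote expectation when the entries are i.i.d. with law $\tau\pi_1+(1-\tau)\pi_0$. The quantities $\nu_3$, $\nu_4$ and $\kappa$ refer to $\pi_1$.

Regard $R=(A^{1/2}WA^{1/2}-z)^{-1}$ and $\tilde R=A^{1/2}RA^{1/2}$ as functions of a real symmetric matrix $W$. Write $\partial_k$ for the derivative in the diagonal entry $W_{kk}$. Inside expectations, $W=W_B$.

### D.1 The comparison lemma

**Lemma D.1.** *Let $\mu$ be a fixed complex measure on $\mathbb C\setminus\mathbb R$ such that $\tilde\mu=(1+|\Im z|^{-5})|\mu|$ is finite. Let $M$ be a deterministic real symmetric matrix with $\|M\|\le C$, and put*
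$$L(W)=\Re\int\operatorname{tr}(MR(z))\,\mu(dz),\qquad\Phi=e^{\mathrm iL}.$$
*Then, uniformly in $\tau$ and $M$,*
$$\frac d{d\tau}\mathbb E_\tau\Phi=\frac\kappa{2p}\sum_{k=1}^p\mathbb E_\tau\,\partial_k^2\Phi+o(1).$$

*Proof.* Let $N=A^{1/2}RMRA^{1/2}$. The $m$-th derivative of $\operatorname{tr}(MR)$ in the directions $V_1,\dots,V_m$ is the sum of
$$(-1)^m\operatorname{tr}(NV_1\tilde RV_2\cdots\tilde RV_m) \tag{D.1}$$
over all orderings of the directions. Hence, at every $W$,
$$|D^m\Phi[V_1,\dots,V_m]|\le C\|V_1\|_1\cdots\|V_m\|_1,\qquad1\le m\le4, \tag{D.2}$$
and the same bound holds for $L$.

Replacing the entry $x_{kj}$ by a number $x$ changes $W$ into $W+d_1V+d_2U$. Here $d_1=x-x_{kj}$, $d_2=x^2-x_{kj}^2$ and
$$V=\beta(e_ky_{kj}^\top+y_{kj}e_k^\top),\qquad U=\beta B_{jj}e_ke_k^\top,\qquad y_{kj}=XBe_j-B_{jj}x_{kj}e_k.$$
The vector $y_{kj}$ is independent of $x_{kj}$. Each coordinate is a linear form in the entries whose coefficient vector has norm at most $b_1$. Thus $\mathbb E_\tau\|y_{kj}\|^4\le Cp^2$, and $v=\|V\|_1$ satisfies $\mathbb E_\tau v^4\le Cn^{-2}$.

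Put $\Delta=\pi_1-\pi_0$. Differentiating the product measure gives
$$\frac d{d\tau}\mathbb E_\tau\Phi=\sum_{k,j}\mathbb E_\tau\int\Phi(W+d_1V+d_2U)\,\Delta(dx).$$
Expand first in $d_2U$ and then in $d_1V$. With all derivatives evaluated at $W$,
$$\begin{aligned}\Phi(W+d_1V+d_2U)={}&\Phi+d_1D\Phi[V]+d_2D\Phi[U]+\tfrac12d_1^2D^2\Phi[V,V]\\&+\tfrac12d_2^2D^2\Phi[U,U]+d_1d_2D^2\Phi[V,U]+\tfrac16d_1^3D^3\Phi[V,V,V]+\mathcal R.\end{aligned}$$

**The remainder.** With $\xi=1+|x|+|x_{kj}|$, (D.2) gives
$$|\mathcal R|\le C\xi^4\big\{v^4+\beta v^2+\beta^2\min(1,\xi^2(v+\beta))\big\}.$$
Average over $y_{kj}$, using $n^{-1}=\beta\gamma$ and the concavity of $\min(1,\cdot)$. The result is at most
$$C\beta^2\xi^4\{\gamma+\min(1,\xi^2n^{-1/2})\}.$$
Both $|\Delta|$ and the law of $x_{kj}$ are dominated by $\pi_0+\pi_1$, which has a finite fourth moment. By dominated convergence, each remainder contributes $o(\beta^2)$, uniformly. There are $np=\beta^{-2}$ of them, so their total is $o(1)$.

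**The polynomial terms.** The measure $\Delta$ annihilates polynomials of degree at most two. So the first line of the expansion integrates to zero, and
$$\int d_2^2\,d\Delta=\nu_4-3,\qquad\int d_1d_2\,d\Delta=\int d_1^3\,d\Delta=\nu_3.$$
The terms $\frac12(\nu_4-3)D^2\Phi[U,U]$ sum exactly to $\frac\kappa{2p}\sum_k\partial_k^2\Phi$. It remains to show that the two sums multiplied by $\nu_3$ are $O(\gamma)$.

For the first, sum over $j$ before taking absolute values. Each coordinate of $\sum_jB_{jj}y_{kj}$ is centered with variance $O(n)$. By linearity and (D.2),
$$\sum_k\mathbb E_\tau\Big|\sum_jD^2\Phi[V,U]\Big|\le C\beta^2\sum_k\mathbb E_\tau\Big\|\sum_jB_{jj}y_{kj}\Big\|\le C\beta^2p\sqrt{np}=C\gamma.$$

For the second, the chain rule gives
$$|D^3\Phi[V,V,V]|\le|D^3L[V,V,V]|+Cv^2|DL[V]|.$$
Insert the definition of $V$ in (D.1), with $m=1$ or $m=3$. Each resulting term is $\pm\beta^m$ times a product of $m$ bilinear forms, whose arguments are $m$ copies of $e_k$ and $m$ copies of $y_{kj}$. Since $m$ is odd, some form pairs $e_k$ with $y_{kj}$. Therefore
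$$|D^3\Phi[V,V,V]|\le C\beta^3\|y_{kj}\|^2\int\big(|e_k^\top H_1y_{kj}|+|e_k^\top H_2y_{kj}|\big)\,\tilde\mu(dz),$$
where $H_1=|\Im z|\tilde R$ and $H_2=|\Im z|^2N$. These matrices are symmetric, have bounded norm, and do not depend on $(k,j)$. For either of them,
$$\sum_{k,j}|e_k^\top Hy_{kj}|^2\le2\|HXB\|_F^2+C\|X\|_F^2\le C\|X\|_F^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{k,j}\mathbb E_\tau|D^3\Phi[V,V,V]|\le C\beta^3(np\cdot p^2)^{1/2}(np)^{1/2}=C\gamma.\qquad\square$$

### D.2 Diagonal entries of the resolvent

We claim that, for each fixed $z\in\mathcal D\setminus\mathbb R$,
$$\sup_{k,\tau}\mathbb E_\tau\big(|\tilde R_{kk}-P_{kk}|+|\tilde R'_{kk}-P'_{kk}|\big)\to0. \tag{D.3}$$

Let $M=A^{1/2}e_ke_k^\top A^{1/2}$, so that $\operatorname{tr}(MR)=\tilde R_{kk}$. At $\tau=0$, (C.1) and (C.5) give $\tilde R_{kk}-P_{kk}\to0$ in $L^2$, uniformly in $k$.

Apply Lemma D.1 with this $M$ and with $\mu$ a point mass of weight $\zeta\in\mathbb C$ at $z$. Since $\partial_l\tilde R_{kk}=-\tilde R_{kl}^2$ and $\partial_l^2\tilde R_{kk}=2\tilde R_{kl}^2\tilde R_{ll}$, we have
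$$\sum_l|\partial_l^2\Phi|\le C\sum_l|\tilde R_{kl}|^2\le C.$$
Thus $\frac d{d\tau}\mathbb E_\tau\Phi=o(1)$. For every $\zeta$ it follows that
$$\mathbb E_\tau\exp\{\mathrm i\,\Re[\zeta(\tilde R_{kk}-P_{kk})]\}\to1,$$
uniformly in $k$ and $\tau$.

By Lévy's continuity theorem, $\tilde R_{kk}-P_{kk}\to0$ in probability along any sequence $(k_p,\tau_p)$. These variables are bounded by $C/|\Im z|$, so the first term in (D.3) tends to zero. Cauchy's formula on a small circle around $z$, with dominated convergence, handles the second.

### D.3 The characteristic function

For $f\in\mathcal M_0$, apply Lemma D.1 with $M=I$ and $\mu=\mu_f$, so that $L=\operatorname{tr}f(S)$. Then
$$\partial_k^2\Phi=\{\mathrm i\,\partial_k^2L-(\partial_kL)^2\}\Phi,\qquad\partial_kL=-\int\tilde R'_{kk}\,d\mu_f,\qquad\partial_k^2L=2\int\tilde R_{kk}\tilde R'_{kk}\,d\mu_f.$$
The integrands are $O(|\Im z|^{-3})$ on the support of $\mu_f$. By (D.3), dominated convergence and (B.2),
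$$\frac d{d\tau}\mathbb E_\tau\Phi=\lambda_p(f)\,\mathbb E_\tau\Phi+o(1)$$
uniformly in $\tau$, where
$$\lambda_p(f)=\frac\kappa p\sum_k\Big(\mathrm i\,\mathcal I_f[P_{kk}P'_{kk}]-\tfrac12\,\mathcal I_f[P'_{kk}]^2\Big).$$
Since $\lambda_p(f)$ is bounded, integration over $[0,1]$ gives
$$\mathbb E_1e^{\mathrm i\operatorname{tr}f(S)}=e^{\lambda_p(f)}\,\mathbb E_0e^{\mathrm i\operatorname{tr}f(S)}+o(1). \tag{D.4}$$
The two parts of $\lambda_p$ are exactly the contributions of the $\kappa$-terms in $\mathcal N_p$ and $\mathcal K_p$. Applying (D.4) to $tf$ and using Section C proves Theorem 2.6 for $f\in\mathcal M_0$.

## E Proof of Lemma 2.3 and Theorems 2.4 to 2.6

### E.1 Proof of Lemma 2.3 and Theorem 2.6

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one near $J$ and vanishes outside $[-2c-\varepsilon,2c+\varepsilon]$. Then $\chi\in\mathcal M_0$. Both $P'_{kk}$ and $P_{kk}P'_{kk}$ are derivatives of functions analytic on $\mathcal D$, so their contour integrals vanish. Hence $\lambda_p(t\chi)=0$ for all $t$.

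For Gaussian entries, $\operatorname{tr}\chi(S)=p$ with probability tending to one, by Section C.1. By (D.4), $p-\operatorname{tr}\chi(S)\to0$ in probability for general entries. This quantity is at least one when $\|S\|>2c+\varepsilon$, which proves Lemma 2.3.

Now let $f\in\mathcal M$ be real on the real axis, and take $\varepsilon$ small. Then $f\chi\in\mathcal M_0$ agrees with $f$ near $J$. By Lemma 2.3, $\operatorname{tr}f(S)=\operatorname{tr}(f\chi)(S)$ with probability tending to one. Theorem 2.6 follows. $\square$

### E.2 Proof of Theorem 2.5

Let $f\in\mathcal M$ be real on the real axis. By Lemma B.1,
$$G_p(f)=\operatorname{tr}f(S)-\mathcal I_f[\mathcal N_p]+o(1),\qquad\sigma_p^2(f)\to-\frac1{4\pi^2}\oint\oint f(z)f(w)\Lambda(z,w)\,dz\,dw.$$
Theorem 2.6 gives the Gaussian limit of $G_p(f)$. Near $J$, every member of $\mathcal M$ has the form $g_1+\mathrm ig_2$ with $g_1,g_2\in\mathcal M$ real on the real axis. Linearity and the Cramér–Wold device complete the proof. $\square$

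### E.3 Proof of Theorem 2.4

Let the segment have height $v_0$, and choose $\mathcal C$ inside the strip $|\Im z|<v_0/4$. The functions $\mathcal X_p$ and $\Lambda$ are analytic on $\mathcal D$ and vanish at infinity in each variable. For $|\Im z|\ge v_0/2$, Cauchy's formula therefore gives $M_p(z)=G_p((\cdot-z)^{-1})$, and it reduces the covariance in Theorem 2.5 to $\Lambda$. This proves finite-dimensional convergence.

For tightness we use Gaussian averaging, as in the usual proof of Minlos' theorem. Fix $z_0$ on the segment and put $f_m(x)=(v_0/2)^m(x-z_0)^{-m-1}$. Then $|f_m|\le C(2/3)^m$ on the strip, and
$$M_p(z_0+v_0\zeta/2)=\sum_{m\ge0}G_p(f_m)\zeta^m,\qquad|\zeta|\le1.$$
Let $\xi_m,\xi'_m$ be i.i.d. $N(0,1)$ and independent of $X$. On the real axis, set
$$g=\sum_m(\xi_m\Re f_m+\xi_m'\Im f_m).$$
Almost surely the series continues to a uniformly convergent series on the strip, so $g\in\mathcal M$. By Fubini's theorem, Theorem 2.5 and dominated convergence,
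$$\mathbb E\exp\Big\{-\frac{t^2}2\sum_m|G_p(f_m)|^2\Big\}=\mathbb E_\xi\,\mathbb Ee^{\mathrm itG_p(g)}\to\mathbb E_\xi\exp\Big\{-\frac{t^2}2\operatorname{Var}Y(g)\Big\}.$$
The limit tends to one as $t\to0$, so $\sum_m|G_p(f_m)|^2$ is bounded in probability. By the Cauchy–Schwarz inequality, so are the suprema of $|M_p|$ and $|M_p'|$ on the disc $|z-z_0|\le v_0/4$. Finitely many such discs cover the segment, and the Arzelà–Ascoli theorem gives tightness. $\square$
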